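# Passivity of violation-free multi-agent safety filters and its consequences for safe distributed control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the violation-free distributed safety filter of Tan, Liu, Johansson and Dimarogonas as a system from the nominal input to the applied input. For driftless agents, we prove that the linear update of the auxiliary variables makes this system passive for every gain, even with nonconvex barrier functions. Conversely, among odd descent laws, only the linear symmetric ones are passive. In feedback with a gradient controller, passivity gives exact convergence to the equilibria of the centralized filter and a finite excess cost over the infinite horizon, without time-scale separation. It also shows that a small gain keeps the local programs feasible under input bounds. The finite-time sign update behaves differently. We construct one strongly convex two-agent task on which it has an attracting limit cycle for every gain, with amplitude proportional to the gain.

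## I. Introduction

Safety filters based on control barrier functions (CBFs) are widely used in multi-agent control [2], [3]. A filter replaces a nominal input $v$ by the nearest input $x^\star$ satisfying a set of linear inequalities, each of which may couple several agents. Distributed implementations give each agent a share of each inequality, and they fall into two classes. With *fixed allocation* [3], the shares follow a prescribed rule, which is safe but conservative. With *adaptive allocation* [1], [4]–[8], auxiliary variables $y$ move the shares online.

Tan et al. [1] give two adaptive laws, both driven by the Lagrange multipliers $c$ of the local quadratic programs (QPs). With $L$ the graph Laplacian and $k_0>0$, they are

$$\dot y=-k_0Lc, \tag{1}$$

$$\dot y=-k_0\operatorname{sign}(Lc). \tag{2}$$

The linear law (1) is analyzed there for static problems. The sign law (2) is proposed for feedback control, assuming that the QP data vary slowly relative to $k_0$.

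In feedback, however, the QP data move in response to $y$. Existing guarantees mostly handle this by making the auxiliary dynamics fast. The cascade in [5] treats strongly convex separable costs and reaches the optimizer of a regularized problem. For general plants, [6] proves practical convergence when the auxiliary dynamics are fast enough and start near their optimum. The method in [7] tracks the optimum up to errors due to parameter speed and regularization. The recent work [8] adds a logarithmic barrier that preserves local feasibility for every gain. It leaves closed-loop optimality open and notes that this is also open for (1).

We ask a different question. For driftless agents in the safe set, the centralized filter projects $v$ onto a convex set containing the origin, so

$$x^{\star\top}(v-x^\star)\ge0 . \tag{3}$$

This is why a filtered gradient controller still decreases its potential [9]. The distributed filter violates (3), because its allocation can force an agent to move when $v=0$. *Does it satisfy (3) up to stored energy, and for which update laws?* Our results are the following.

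1. Under (1), the filter is passive for every gain. For collective constraints we identify its available storage (Theorem 1).
2. Among odd descent laws, passivity holds exactly for the linear symmetric ones (Theorem 2).
3. With a possibly nonconvex gradient controller, (1) converges to the centralized equilibria with finite total excess cost. This holds for every gain under the rank condition of [1], and for small gains under a weaker condition that allows input bounds (Theorem 3).
4. On one strongly convex task, (2) has an attracting limit cycle for every gain (Theorem 4).

Unlike [1] and [6]–[8], we require driftless dynamics. This covers single integrators and kinematic unicycles.

Passivity and CBFs have been combined in [10], [11] to enforce or preserve the passivity of a plant, and passivity of primal–dual dynamics is used in [12]. Those works do not concern the allocation dynamics. Limit cycles of centralized filters are constructed in [13], whereas the centralized loop in our example converges. We use Willems' notion of available storage [14], the classical closed-cycle test for reciprocity (see, e.g., [15]), and the return-map method for relay oscillations [16].

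Section II fixes the setting. Sections III and IV prove passivity and its converse. Section V treats the closed loop under (1), and Section VI treats (2). Two technical proofs are in the Appendix.

## II. Preliminaries and problem setup

*Notations:* Norms are Euclidean. Inequalities, $\operatorname{sign}(\cdot)$ and the positive part $(\cdot)_+$ act entrywise. The all-ones vector is $\mathbf 1$.

### A. Problem setup

The agents $i\in\mathcal I=\{1,\dots,N\}$ obey

$$\dot p_i=g_i(p_i)x_i,\qquad x_i\in X_i, \tag{4}$$

where $g_i$ is locally Lipschitz and $X_i\subseteq\mathbb R^{d_i}$ is closed, convex and contains $0$. Let $X=\prod_iX_i$.

The safe set is $\mathcal C=\{p:h^m(p)\ge0,\ m=1,\dots,M\}$. Each $h^m$ has a locally Lipschitz gradient and depends only on the agents in a set $\mathcal I_m$. As in [1], $\mathcal I_m$ induces a connected subgraph of the undirected communication graph. Let $L_m$ be its Laplacian, let $\Delta$ be the largest degree in these subgraphs, and let $\mathcal M_i=\{m:i\in\mathcal I_m\}$.

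Fix slopes $\alpha_m>0$. Put $a_i^m=-g_i^\top\nabla_{p_i}h^m$, and split $-\alpha_mh^m=\sum_{i\in\mathcal I_m}b_i^m$ as follows.

**Assumption 1.** Each constraint is of one of two types.

- *Collective:* $h^m=\sum_{i\in\mathcal I_m}h_i^m(p_i)$ and $b_i^m=-\alpha_mh_i^m$. The terms $h_i^m$ may have either sign.
- *Shared:* $b_i^m=-\eta_i^m\alpha_mh^m$, with constants $\eta_i^m\ge0$ summing to one.

A resource budget is collective. Collision and obstacle avoidance constraints can be treated as shared.

Let $J(x)=\frac12\|x-v\|^2$. The centralized filter is

$$x^\star=\operatorname*{argmin}_{x\in X}J(x)\quad\text{s.t.}\quad\sum_{i\in\mathcal I_m}\big(a_i^{m\top}x_i+b_i^m\big)\le0\ \text{ for all } m. \tag{5}$$

In the distributed filter, $w^m=b^m+L_my^m$ and agent $i$ solves

$$\min_{x_i\in X_i}\tfrac12\|x_i-v_i\|^2\quad\text{s.t.}\quad a_i^{m\top}x_i+w_i^m\le0,\quad m\in\mathcal M_i. \tag{6}$$

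Stack $b,w,y$ and the multipliers $c$ by constraints. Let $L=\operatorname{blkdiag}(L_m)$, and define $A$ so that $A^\top x$ has entries $a_i^{m\top}x_i$. The *rank condition* means that $X_i=\mathbb R^{d_i}$ for all $i$ and that $A$ has full column rank.

The Karush–Kuhn–Tucker (KKT) conditions of (6) are $x\in X$ and

$$\begin{gathered}c\ge0,\qquad A^\top x+w\le0,\qquad c^\top(A^\top x+w)=0,\\ (v-x-Ac)^\top(\tilde x-x)\le0\quad\text{for all }\tilde x\in X.\end{gathered} \tag{7}$$

They imply

$$(v-x)^\top(\tilde x-x)\le c^\top(A^\top\tilde x+w)\quad\text{for all }\tilde x\in X. \tag{8}$$

Nominal inputs are measurable and locally bounded. A *solution* is a locally absolutely continuous pair $(p,y)$, with $p(0)\in\mathcal C$, that satisfies (4), (7) and the update law almost everywhere. Multipliers need not be unique.

Summing the constraints in (6) gives $\dot h^m\ge-\alpha_mh^m$, which is the violation-free property of [1]. Every solution therefore stays in $\mathcal C$ and has $\mathbf 1^\top w^m=-\alpha_mh^m\le0$.

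## III. Passivity of the linear law

### A. The storage function

In this subsection we fix one constraint and drop its index. We only use that $L$ is symmetric with kernel $\mathbb R\mathbf 1$. Let $l_i$ be its $i$-th row. By compactness, there is $\gamma>0$ such that $\|L\lambda\|^2\ge\gamma\|\lambda\|^2$ whenever $\lambda$ has a zero entry. For $\mathbf 1^\top w\le0$, define

$$\Sigma(w)=\max_{\lambda\ge0}\Big\{\lambda^\top w-\frac{k_0}2\|L\lambda\|^2\Big\}. \tag{9}$$

**Lemma 1.** The maximum in (9) is attained at some $\lambda=\lambda(w)$ satisfying

$$w\le k_0L^2\lambda,\qquad\lambda^\top w=k_0\|L\lambda\|^2=2\Sigma(w), \tag{10}$$

$$\|\lambda\|\le\frac{\|w_+\|}{k_0\gamma},\qquad w_i\le\|l_i\|\sqrt{2k_0\Sigma(w)}. \tag{11}$$

Suppose that $w(t)$ is locally absolutely continuous, $\mathbf 1^\top w(t)\le0$, and $\dot w=\xi-k_0L^2c$ with $c\ge0$. Then $\Sigma(w(t))$ is locally absolutely continuous and, almost everywhere,

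$$\frac d{dt}\Sigma(w)\le\lambda(w)^\top\xi-c^\top w. \tag{12}$$

*Proof.* Since $\mathbf 1^\top w\le0$, subtracting $(\min_i\lambda_i)\mathbf 1$ from $\lambda$ does not decrease the objective. We may thus restrict to vectors with a zero entry. There the objective is at most $\|\lambda\|\|w\|-\frac{k_0\gamma}2\|\lambda\|^2$, so a maximizer exists. Its optimality conditions give (10). The bounds (11) follow from

$$k_0\gamma\|\lambda\|^2\le\lambda^\top w\le\|\lambda\|\|w_+\|,\qquad w_i\le k_0\|l_i\|\|L\lambda\|.$$

Next, $\Sigma(w)-\Sigma(w')\le\lambda(w)^\top(w-w')$. By (11), $\Sigma$ is locally Lipschitz on its half-space, so $\Sigma\circ w$ is locally absolutely continuous.

Take $t>0$ at which $w$ and $\Sigma\circ w$ are differentiable, and fix $\lambda=\lambda(w(t))$. The function

$$s\mapsto\Sigma(w(s))-\lambda^\top w(s)+\tfrac{k_0}2\|L\lambda\|^2$$

is nonnegative and vanishes at $s=t$. Hence

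$$\frac d{dt}\Sigma(w)=\lambda^\top\dot w=\lambda^\top\xi-c^\top(k_0L^2\lambda).$$

Now use $c\ge0$ and (10). ∎

**Remark 1.** By (10), $y-k_0L\lambda$ is the projection of $y$ onto $Y(p)=\{y':b(p)+Ly'\le0\}$. Thus $\Sigma=\operatorname{dist}(y,Y(p))^2/(2k_0)$. The set $Y(p)$ consists of the allocations under which every agent is allowed to stand still.

### B. The dissipation inequality

Let $\Sigma_m$ be the function (9) for $L_m$, and take one $\gamma$ valid for all $m$. Define $S=\sum_mS_m$, where

$$S_m=\begin{cases}\Sigma_m(w^m),&m\text{ collective},\\ \|y^m\|^2/(2k_0),&m\text{ shared}.\end{cases}$$

**Theorem 1 (Passivity).** Let Assumption 1 hold. For every $k_0>0$ and every nominal input, every solution under (1) satisfies, almost everywhere,

$$\dot S\le x^\top(v-x)-2\sum_{m\ \mathrm{collective}}\alpha_mS_m. \tag{13}$$

If all constraints are collective and the rank condition holds at $p(0)$, then $S$ is the available storage:

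$$S(0)=\sup_{T,\,v}\int_0^Tx^\top(x-v)\,dt.$$

*Proof.* For a collective constraint, $b_i^m$ depends only on $p_i$. Agent $i$'s own inequality in (6) therefore gives

$$\dot b_i^m=\alpha_ma_i^{m\top}x_i\le-\alpha_mw_i^m.$$

Apply Lemma 1 with $\xi=\dot b^m$. Since $\lambda\ge0$ and $\lambda^\top w^m=2S_m$, we obtain

$$\dot S_m\le-2\alpha_mS_m-c^{m\top}w^m.$$

For a shared constraint, $b^m\le0$ on $\mathcal C$, so $\dot S_m=-c^{m\top}L_my^m\le-c^{m\top}w^m$.

Sum over $m$. By (8) with $\tilde x=0$, we have $-c^\top w\le x^\top(v-x)$. This proves (13), and shows that the supremum is at most $S(0)$.

For the reverse inequality, let $\lambda$ stack the vectors $\lambda(w^m(0))$. On $[0,T]$, set

$$c=\lambda/T,\quad y(t)=y(0)-k_0L\lambda\,t/T,\quad x=-A(A^\top A)^{-1}w,\quad v=x+Ac.$$

Near $p(0)$, this $x$ is bounded independently of $T$. For small $T$, equation (4) thus has a solution with $p(t)=p(0)+O(T)$, and (1) and (7) hold. As $T\to0$,

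$$\int_0^Tx^\top(x-v)\,dt=\int_0^Tc^\top w\,dt\ \longrightarrow\ \lambda^\top w(0)-\tfrac{k_0}2\|L\lambda\|^2=S(0).\qquad∎$$

In particular,

$$\int_0^T\big(\|x\|^2+\|v-x\|^2\big)dt\le\int_0^T\|v\|^2dt+2S(0).$$

The filter has $L^2$ gain at most one, whatever the graph and the gain $k_0$.

## IV. Characterization of passive update laws

A law that is passive for all problems must be passive for the simplest one. Take scalar integrators $\dot p_i=x_i\in\mathbb R$ and the collective constraint $\sum_ip_i\le0$, with slope $\alpha$. Then $A=I$ and $w=\alpha p+u$, where $u=Ly$.

Consider a general law $\dot u=-\Theta(c)$. We call $\Theta:\mathbb R^N\to\mathbb R^N$ an *odd descent law* if, for all $z\in\mathbb R^N$ and $s\in\mathbb R$,

$$\mathbf 1^\top\Theta(z)=0,\qquad\Theta(z+s\mathbf 1)=\Theta(z)=-\Theta(-z),$$

and $z^\top\Theta(z)>0$ for $z\notin\mathbb R\mathbf 1$. No continuity is required. Law (1) has $\Theta(z)=k_0L^2z$, and law (2) has $\Theta(z)=k_0L\operatorname{sign}(Lz)$. Saturated, normalized and fractional-power laws also belong to this class.

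**Theorem 2.** For an odd descent law, the following are equivalent.

1. Every solution with $p(0)=u(0)=0$ and bounded $v$ satisfies $\inf_T\int_0^Tx^\top v\,dt>-\infty$.
2. $\Theta(z)=Wz$ for a symmetric matrix $W$.

*Proof.* If 2) holds, then $W$ is positive semidefinite with kernel $\mathbb R\mathbf 1$. The proof of (13) applies with $k_0=1$ and $L=W^{1/2}$, and gives $\int_0^Tx^\top v\,dt\ge0$.

Assume 1), and fix $z,z'\in\mathbb R^N$. Let $c(t)$ be $4\varepsilon$-periodic, taking the values

$$s\mathbf 1+z,\quad s\mathbf 1+z',\quad s\mathbf 1-z,\quad s\mathbf 1-z'$$

for time $\varepsilon$ each. Choose $s$ so large that $c\ge0$. Let $\dot x=-\alpha x+\Theta(c)$ with $x(0)=0$, and put

$$P(t)=\int_0^t\Theta(c),\qquad p=\int_0^tx,\qquad u=-P,\qquad v=x+c.$$

Then $w=-x$ and (7) holds, so this is a solution.

By oddness, $P$ is periodic and $O(\varepsilon)$. Since

$$x(t)=P(t)-\alpha\int_0^te^{-\alpha(t-t')}P(t')\,dt',$$

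we have $x=O(\varepsilon)$ uniformly in time, and $v$ is bounded. On a period starting at $t_0\in4\varepsilon\mathbb N$, it follows that $x(t)=x(t_0)+P(t)+O(\varepsilon^2)$.

Also $\mathbf 1^\top x=0$, and $c-s\mathbf 1$ has mean zero over a period. Integrating over the four pieces gives

$$\int_{t_0}^{t_0+4\varepsilon}x^\top v\,dt=\varepsilon^2\big(z'^\top\Theta(z)-z^\top\Theta(z')\big)+O(\varepsilon^3),$$

uniformly in $t_0$. If the bracket were negative, a small fixed $\varepsilon$ would contradict 1). Exchanging $z$ and $z'$ shows that the bracket is zero.

Taking $z'$ to be the unit vector $e_j$ gives $\Theta_j(z)=z^\top\Theta(e_j)$. Hence $\Theta$ is linear, and the vanishing of the bracket says that it is symmetric. ∎

## V. Feasibility, convergence and optimality in closed loop

### A. Local feasibility

Put $\hat b^m=b^m$ for shared constraints and $\hat b^m=0$ for collective ones. For $p\in\mathcal C$, define the margin

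$$\sigma(p)=\min_{i}\ \sup_{x_i\in X_i}\ \min_{m\in\mathcal M_i}\big(-a_i^{m\top}x_i-\hat b_i^m\big)\in[0,\infty].$$

Under the rank condition, $\sigma(p)=\infty$. If all constraints are shared, $\sigma(p)>0$ just says that the fixed-allocation QPs are strictly feasible. This permits bounded inputs and more constraints than inputs.

A row of $L_m$ has squared norm at most $\Delta(\Delta+1)$. Using (11) for collective constraints and the Cauchy–Schwarz inequality for shared ones, we get

$$w_i^m\le\hat b_i^m+\sqrt{2k_0\Delta(\Delta+1)S}. \tag{14}$$

All local QPs are therefore strictly feasible whenever the square root is less than $\sigma(p)$.

**Proposition 1 (Arbitrary nominal inputs).** Let all constraints be collective, let $S(0)=0$ and $\|v(t)\|\le\bar v$, and put $\alpha=\min_m\alpha_m$. If

$$k_0\Delta(\Delta+1)\bar v^2<4\alpha\inf_{p\in\mathcal C}\sigma(p)^2,$$

then along every solution under (1) the local QPs are strictly feasible with a uniform margin.

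*Proof.* By (13), $\dot S\le\bar v^2/4-2\alpha S$, so $S\le\bar v^2/(8\alpha)$. Apply (14). ∎

### B. Gradient controllers

Now let $v_i=-g_i^\top\nabla_{p_i}U(p)$ for a $C^1$ potential $U$. We assume neither convexity nor separability. Consensus and formation protocols on undirected graphs are examples. The following standard fact is proved in the Appendix.

**Lemma 2.** Let $\mathcal O$ be the open set of pairs $(p,y)$ at which all local QPs are strictly feasible. On $\mathcal O$, the input $x$ is continuous and the multipliers are locally bounded. Under (1), a solution starts from every point of $\mathcal O$ with $p\in\mathcal C$, and it can be continued as long as it stays in a compact subset of $\mathcal O$.

**Theorem 3.** Let Assumption 1 hold, and use law (1). Put $V_0=U(p(0))+S(0)$, and suppose that $\Omega=\{p\in\mathcal C:U(p)\le V_0\}$ is compact. Let $E_0=V_0-\min_\Omega U$, and assume

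$$2k_0\Delta(\Delta+1)E_0<\inf_{p\in\Omega}\sigma(p)^2. \tag{15}$$

Then solutions exist, and every maximal solution has the following properties.

1. It is defined on $[0,\infty)$, it is bounded, and its local QPs are always strictly feasible. Moreover, $U+S$ is nonincreasing and $\int_0^\infty\|x\|^2dt\le E_0$.
2. $x(t)\to0$, and every limit point $\bar p$ of $p(t)$ satisfies $x^\star(\bar p)=0$.
3. Suppose also that $x^\star$ is Lipschitz on $\Omega$. Let $\bar a=\max_\Omega\|A\|$. Let $\ell$ be $\max_{i,\Omega}\|g_i\|$ times a Lipschitz constant of $\beta=A^\top x^\star+b$ on $\Omega$. Then

$$\int_0^\infty\big(J(x)-J(x^\star)\big)dt\le\frac{\bar a^2\|x(0)-x^\star(p(0))\|^2}{2\gamma k_0}+\frac{\bar a^2\ell^2E_0}{2\gamma^2k_0^2}. \tag{16}$$

*Proof.* Since $\dot U=-v^\top x$, inequality (13) gives

$$\frac d{dt}(U+S)\le-\|x\|^2.$$

As long as a solution exists, we thus have $p\in\Omega$, $S\le E_0$ and $\int\|x\|^2dt\le E_0$.

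Put $\bar w=\sqrt{2k_0\Delta(\Delta+1)E_0}$. By (14), $(p,y)$ starts and stays in the closed set $\mathcal K$ defined by

$$p\in\Omega,\qquad b+Ly\le\hat b+\bar w\mathbf 1,\qquad\mathbf 1^\top y^m=\mathbf 1^\top y^m(0)\ \text{ for all }m.$$

On $\mathcal K$, the entries of $L_my^m$ are bounded above and sum to zero, so $\mathcal K$ is compact. By (15), $\mathcal K\subset\mathcal O$. Lemma 2 now gives Point 1).

Both $x$ and $c$ are bounded on $\mathcal K$, so $(p,y)$ is Lipschitz in time. Then $x(t)$ is uniformly continuous and square integrable, and hence tends to zero.

Let $p(t_n)\to\bar p$ with $t_n\to\infty$, and put $\tilde x=x^\star(\bar p)$. Since $L_m$ has range $\mathbf 1^\perp$, there is $\tilde y$ with

$$A(\bar p)^\top\tilde x+b(\bar p)+L\tilde y\le0.$$

Fix $T>0$. Because $\dot p\to0$, we have $p\to\bar p$ uniformly on the intervals $[t_n,t_n+T]$. On these intervals, (8) and the boundedness of $c$ give

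$$v(\bar p)^\top\tilde x\le c^\top L(y-\tilde y)+o(1)=-\frac d{dt}\frac{\|y-\tilde y\|^2}{2k_0}+o(1).$$

Integrate and let $n\to\infty$ to obtain

$$T\,v(\bar p)^\top\tilde x\le\sup_t\frac{\|y(t)-\tilde y\|^2}{2k_0}.$$

Since $T$ is arbitrary, $v(\bar p)^\top\tilde x\le0$. Then (3) gives $\tilde x=0$, which is Point 2).

For Point 3), we apply Lemma 1 to a shifted vector. Let

$$\omega=\beta(p)+Ly=A^\top x^\star+w,\qquad Z=\sum_m\Sigma_m(\omega^m),\qquad e=\|x-x^\star\|.$$

Feasibility of $x^\star$ gives $\mathbf 1^\top\omega^m\le0$, so $Z$ is defined. By (7), $\omega\le A^\top(x^\star-x)$. Hence (10) and (11) give, for the stacked maximizer $\lambda$,

$$\|\lambda\|\le\frac{\bar ae}{\gamma k_0},\qquad0\le Z\le\frac{\bar a^2e^2}{2\gamma k_0}.$$

By (8),

$$c^\top\omega\ge(v-x)^\top(x^\star-x)=J(x)-J(x^\star)+\tfrac12e^2.$$

Since $\|\dot\beta\|\le\ell\|x\|$, inequality (12) yields

$$\dot Z+J(x)-J(x^\star)\le\frac{\bar a\ell}{\gamma k_0}\,e\|x\|-\frac{e^2}2\le\frac{\bar a^2\ell^2}{2\gamma^2k_0^2}\|x\|^2.$$

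Integrating and using Point 1) proves (16). ∎

**Remark 2 (Choice of gain).** Under the rank condition on $\Omega$, (15) holds for every $k_0>0$ and every $y(0)$. If $\nabla U$ is also locally Lipschitz, so is $x^\star$ [17]. The integrand in (16) is nonnegative, and the total excess cost is $O(k_0^{-2})$ when the initial allocation is optimal.

Without the rank condition, (15) holds for all small $k_0$ provided $S(0)=0$ and $\inf_\Omega\sigma>0$. This margin condition is stronger than the centralized strict feasibility used in [8], but it requires no change to (1).

**Remark 3 (Equilibria).** For single integrators with unrestricted inputs, $x^\star(\bar p)=0$ says that $\bar p$ is a KKT point of $\min_{\mathcal C}U$. The distributed filter thus adds no deadlocks, although it keeps those of the centralized filter. If $S(0)=0$, the trajectory also stays in its initial component of $\{p\in\mathcal C:U(p)\le U(p(0))\}$.

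## VI. A special case: two agents under the sign law

By Theorem 2, the sign law can generate unbounded energy under a suitable input. We now show that a gradient controller can sustain an oscillation in this way.

Take two neighboring agents with $\dot p_i=x_i\in\mathbb R^2$. Impose the two collective constraints $p_1+p_2\le0$, with $b_i=p_i$ and unit slopes. The rank condition holds everywhere.

**Theorem 4.** There is a strongly convex $U:\mathbb R^4\to\mathbb R$, with Lipschitz gradient and constrained minimizer $p=0$, such that the following hold for $v=-\nabla U$ and every $k_0>0$.

1. Under (1), every solution satisfies $p(t)\to0$.
2. Under (2), the closed loop in the variables $(p,y_1-y_2)$ has an orbitally asymptotically stable periodic orbit on which $p\ne0$. The orbit for gain $k_0$ is $k_0$ times the orbit for gain $1$.

The construction uses the following function on $\mathbb R^2$, with $\Phi(0)=0$:

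$$\Phi(q)=\frac12\|q\|^2-\delta\,\frac{q_1q_2(q_1^2-q_2^2)}{\|q\|^2}.$$

It is homogeneous of degree two and invariant under quarter turns. Its Hessian is $I+O(\delta)$, uniformly on $q\ne0$. For small $\delta$, it is therefore strongly convex, has a Lipschitz gradient, and satisfies $\|\nabla\Phi\|\le\frac54\sqrt{2\Phi}$.

**Lemma 3.** For every sufficiently small $\delta>0$, the system

$$\dot q=z,\qquad\dot z=-z-\operatorname{sign}\nabla\Phi(q) \tag{17}$$

has a periodic orbit on which $q\ne0$. The orbit crosses the switching surfaces transversally and one at a time. Its three nontrivial Floquet multipliers lie in the open unit disc.

*Proof.* See Appendix. ∎

*Proof of Theorem 4.* Use the coordinates

$$q=\tfrac12(p_1-p_2),\qquad r=\tfrac12(p_1+p_2),\qquad z=-q-(y_1-y_2).$$

Then $w_1=r-z$ and $w_2=r+z$. The local QPs give $c_i=(v_i+w_i)_+$, where

$$v_i+w_i=r-\tfrac12\nabla_rU+(-1)^i\big(\tfrac12\nabla_qU+z\big). \tag{18}$$

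On the open region where both vectors (18) are positive, $x_i=-w_i$. There the closed loop under (2) is

$$\dot r=-r,\qquad\dot q=z,\qquad\dot z=-z-2k_0\operatorname{sign}\big(\tfrac12\nabla_qU+z\big). \tag{19}$$

Fix a small $\delta$ as in Lemma 3. The function $\rho=\sqrt{2\Phi(q)+\|r\|^2}$ is a norm on $\mathbb R^4$. For a constant $K>0$ chosen below, set

$$U=\frac K2\Big[\rho^2+\big(\rho-3\,\mathbf 1^\top r\big)_+^2\Big]-\mathbf 1^\top r.$$

This function is strongly convex. The gradient of the bracket is positively homogeneous of degree one and locally Lipschitz away from the origin, so it is globally Lipschitz. On $\mathcal C=\{r\le0\}$, the unique minimizer of $U$, and hence its only KKT point, is $0$. Point 1) follows from Theorem 3.

For $q\ne0$ and $r$ near zero, the sign in (19) equals

$$\operatorname{sign}\Big[\Big(1-\frac{3\,\mathbf 1^\top r}{2\rho}\Big)\nabla\Phi(q)+\frac zK\Big]. \tag{20}$$

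First take $2k_0=1$, and regard $1/K$ as a parameter. At $1/K=0$, the system near $r=0$ is the product of (17) and $\dot r=-r$. By Lemma 3, it has a periodic orbit whose nontrivial multipliers lie in the open unit disc.

Near this orbit, the switching functions in (20) are smooth in the state and in $1/K$, and the crossings are transversal. The return map is therefore $C^1$ in the state and the parameter. By the implicit function theorem, the attracting orbit persists for large $K$. It lies in $\{r=0\}$ because $\dot r=-r$.

Fix $K$ so large that, in addition, $\|z\|/K<\rho/4$ on this orbit. System (19) is invariant under multiplying $(q,r,z,k_0)$ by a positive constant. Scaling thus gives an attracting orbit for every gain, with the same $K$, and $\|z\|/K<\rho/4$ still holds on it.

It remains to check that these orbits lie in the region where (19) is valid. At $r=0$, expression (18) equals

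$$\tfrac12\mathbf 1+K\Big[\tfrac32\rho\mathbf 1+(-1)^i\big(\nabla\Phi(q)+z/K\big)\Big].$$

This is positive because $\|\nabla\Phi\|+\|z\|/K<\frac32\rho$. ∎

**Remark 4.** The finite-time result [1, Theorem 3] asks $k_0$ to exceed a constant times a bound on the rate of change of the QP data. On our orbit that rate is itself proportional to $k_0$. In feedback, this hypothesis therefore cannot always be met by increasing the gain.

**Remark 5 (The hypotheses of Theorem 3).** In the same two-agent system, take $v_i=\mathbf 1-Hp_i$ and use (1). Near the origin all multipliers are positive, and

$$\ddot q+(4k_0+1)\dot q+4k_0Hq=0.$$

The centralized loop there is $\dot r=-r$, $\dot q=-Hq$. For the non-gradient choice $H=\left(\begin{smallmatrix}1&-3\\3&1\end{smallmatrix}\right)$, the centralized loop is stable. At $k_0=1/4$, however, the distributed loop has an eigenvalue with real part $\sqrt{3/2}-1>0$.

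If instead $H=I$ and the shares are exchanged, so that $b_1=p_2$ and $b_2=p_1$, then the damping coefficient becomes $4k_0-1$. The origin is unstable for $k_0<1/4$. Thus stability at every gain can fail without either the gradient structure or Assumption 1.

## VII. Conclusion

For driftless agents, the linear violation-free allocation law preserves the passivity of the centralized safety filter at every gain. Among odd descent laws, only the linear symmetric ones do so. With gradient controllers, the storage function yields local feasibility, exact convergence and finite total excess cost. The sign law can instead sustain an oscillation that grows with its gain. Plants with drift, sampled implementations and communication delays are not covered by these results.

## Appendix

*Proof of Lemma 2.* At a point of $\mathcal O$, choose $\tilde x\in X$ with $A^\top\tilde x+w<0$. The same $\tilde x$ is strictly feasible, with a uniform margin, at nearby points. By Slater's condition, the multipliers form a nonempty convex set.

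Optimality gives $\|x-v\|\le\|\tilde x-v\|$, so $x$ is locally bounded. Inequality (8) then bounds $c\ge0$ locally. Conditions (7) are preserved under limits, and $x$ is unique. Hence $x$ is continuous, and the multiplier map is upper semicontinuous with compact values.

The closed loop is thus a differential inclusion on $\mathcal O$ whose right-hand side is upper semicontinuous with nonempty compact convex values. Such an inclusion has local solutions, and they can be continued while they remain in a compact subset of the domain [18, §7]. ∎

*Proof of Lemma 3.* For small $\delta$, the function $\partial_2\Phi(1,\cdot)$ has derivative at least $1/2$ and equals $-\delta$ at zero. It thus has a unique zero $\kappa\in(0,2\delta]$. Strong convexity, homogeneity and quarter-turn symmetry give

$$\operatorname{sign}\nabla\Phi(q)=\big(\operatorname{sign}(q_1+\kappa q_2),\ \operatorname{sign}(q_2-\kappa q_1)\big).$$

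Identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathrm j$. Put $\chi(q)=q_2-\kappa q_1$, so that $\chi(\mathrm jq)=q_1+\kappa q_2$.

*The orbit.* For $\tau>0$, let $\theta=e^{-\tau}$ and

$$z_0=\frac{1-\theta}{1+\theta^2}\big(\theta-1+\mathrm j(1+\theta)\big),\qquad q_0=\mathrm j\tau-z_0.$$

Solve $\dot q=z$, $\dot z=-z-(1+\mathrm j)$ on $[0,\tau]$ from $(q_0,z_0)$. Then

$$z(\tau)=\theta z_0-(1-\theta)(1+\mathrm j)=\mathrm jz_0,\qquad(q+z)(\tau)=-\tau=\mathrm j(q_0+z_0).$$

The rule $(q,z)(t+\tau)=\mathrm j(q,z)(t)$ therefore extends this arc to a closed curve of period $4\tau$. Moreover,

$$\frac{\operatorname{Im}q_0}{\operatorname{Re}q_0}=\frac{\tau\cosh\tau-\sinh\tau}{\cosh\tau-1}=\frac23\tau+O(\tau^3).$$

For small $\delta$, choose a small $\tau$ for which this ratio equals $\kappa$. Then $\tau\to0$ as $\delta\to0$.

The function $f(t)=\chi(q(t))$ vanishes at $0$ and $2\tau$. The quantity $\ddot f+\dot f$ equals $-(1-\kappa)$ on $(0,\tau)$ and $-(1+\kappa)$ on $(\tau,2\tau)$. Hence $e^t\dot f$ is strictly decreasing on $[0,2\tau]$. By Rolle's theorem, $\dot f(0)>0>\dot f(2\tau)$ and $f>0$ on $(0,2\tau)$.

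Since $\chi(\mathrm jq(t))=f(t+\tau)$, both switching functions are positive on $(0,\tau)$. By symmetry, the closed curve solves (17), avoids $q=0$, and crosses the switching surfaces transversally and one at a time.

*The multipliers.* Let $(\hat q,\hat z)$ be a first-order perturbation just before the switch at $t=0$. The switch is advanced by $\chi(\hat q)/\chi(z_0)$, and the forcing jumps there by $-2\mathrm j$. Thus $\hat z$ becomes

$$\hat z^+=\hat z-2\mathrm j\,\chi(\hat q)/\chi(z_0).$$

Flowing for time $\tau$ and rotating back gives the real-linear map

$$R(\hat q,\hat z)=-\mathrm j\big(\hat q+(1-\theta)\hat z^+,\ \theta\hat z^+\big).$$

The monodromy matrix is $R^4$. Put

$$\Gamma=\frac{2(1-\theta)}{\chi(z_0)}=\frac{2(1+\theta^2)}{1+\theta+\kappa(1-\theta)}.$$

Without the jump, $R$ would have characteristic polynomial $(\zeta^2+1)(\zeta^2+\theta^2)$. The jump is a rank-one perturbation, so for real $\zeta$ the matrix determinant lemma gives

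$$\begin{aligned}\det(\zeta I-R)&=(\zeta^2+1)(\zeta^2+\theta^2)\Big[1+\chi\Big(\frac{\Gamma\zeta}{(\zeta+\mathrm j)(\zeta+\mathrm j\theta)}\Big)\Big]\\&=(\zeta^2+1)(\zeta^2+\theta^2)-\Gamma\zeta\big[(1+\theta)\zeta+\kappa(\zeta^2-\theta)\big]\\&=(\zeta-1)(\zeta+\theta)\big[\zeta^2+(1-\theta-\Gamma\kappa)\zeta-\theta\big].\end{aligned}$$

The root $1$ corresponds to a shift along the orbit, and $|-\theta|<1$. The quadratic factor has both roots in the open unit disc exactly when $0<\Gamma\kappa<2(1-\theta)$. As $\delta\to0$, we have $\Gamma\to2$ and $\kappa/(1-\theta)\to2/3$. Thus $\Gamma\kappa/(1-\theta)\to4/3$, and the condition holds for small $\delta$. ∎
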